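# A representation theorem for default reasoning by Dempster's rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benferhat, Saffiotti and Smets reason with defaults by combining infinitesimal simple support functions with Dempster's rule. We characterize the consequence relations obtained in this way when a finite base of jointly satisfiable propositional defaults is applied to arbitrarily many individuals. A non-trivial relation obeys system **P**, ignores facts about other individuals, and depends monotonically on how often each default is violated if, and only if, it is defined by a sequence of Dempster combinations and error tolerances. Two more postulates give exactly the infinitesimal semantics. Rational monotonicity is not assumed. We obtain a finite list of rules, using auxiliary individuals, that is sound and complete for skeptical c-inference from consistent bases. With side conditions for the constraints on the infinitesimals, it is complete for the system LCD whenever these constraints can be met. We also give two weaker sets of postulates under which all conclusions hold in some Dempster combination.

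## 1. Introduction

A system of default reasoning extracts plausible conclusions from rules that admit exceptions. Its minimal requirements are well understood: Kraus, Lehmann and Magidor (1990) proved that the rules of system **P** describe exactly the relations given by preferential models. System **P** does not handle irrelevance or inheritance, and the stronger systems that do are usually justified by their behaviour on examples.

Benferhat, Saffiotti and Smets (1995) proposed one such system, called LCD. Each default is treated as the testimony of an almost reliable source, and the testimonies are pooled by Dempster's rule. The authors showed by examples that LCD deals with irrelevance, inheritance, ambiguity and redundancy. They observed that it is not rationally monotonic, and they left two questions open: which rules characterize it, and what happens if the sources are not assumed independent.

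We answer the first question, and show what any alternative to Dempster's rule must give up. The idea is to let the defaults speak of several individuals at once, and to consider the following postulates.

- *Rationality*: the relation obeys system **P** and is not trivial.

- *Irrelevance*: facts about other individuals neither create nor destroy conclusions about the individuals under discussion.

- *Dominance*: a conclusion survives if the cases supporting it are replaced by cases that violate no default more often, and the cases against it by cases that violate no default less often.

- *Ambiguity*: if we cannot tell that Nixon is a pacifist, then given two people with his description we cannot tell that at least one of them is.

- *Inheritance*: of two complete cases, one with all the violations of the other and some more is less plausible.

None of these assigns a strength to a default or trades one default against another. We prove that the first three hold exactly for the relations defined by Dempster combinations with an error tolerance (Theorem 1). All five hold exactly for the relations defined by infinitesimal Dempster combinations (Theorem 2). Thus anyone who accepts the postulates reasons as if the defaults came from independent sources. Read as rules of inference, the postulates give complete calculi for skeptical c-inference and, with side conditions, for LCD (Theorem 3).

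Several earlier works are close to ours. The link between Dempster's rule and additive penalties is known (Dupin de Saint-Cyr et al., 1994; Lang, 1994), and additive rankings also underlie the systems of Goldszmidt et al. (1993) and Weydert (2003). Kern-Isberner (2001, 2004) derives additive rankings, called c-representations, from a principle of conditional preservation. Her principle compares collections of worlds that verify and violate each default equally often, and Dominance owes its form to it. However, that derivation starts from a single numerical ranking and constrains sums of ranks. We start from a bare consequence relation, which need not be ranked at all. Skeptical inference over all c-representations has been described as a constraint satisfaction problem (Beierle et al., 2016) and studied through splitting postulates (Kern-Isberner et al., 2020; Beierle et al., 2024). To our knowledge, no finite complete list of rules for it, or for LCD, has been published. Axiomatic justifications of Dempster's rule, such as Wilson's (1993), take numerical evidence as given.

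Our methods also have precedents. Variable populations yield additive scores in voting theory (Young, 1975; Myerson, 1995). Closure under translations can replace the cancellation axioms of Kraft et al. (1959) and Scott (1964), as shown by Caradonna and Chambers (2024). Lemmas 4 and 5 adapt to strict preference an idea of Prüfer and Lorenzen, by which a cancellative system of ideals generates a lattice-ordered group (see Coquand et al., 2017). They are also related to the tropical Nullstellensatz and Positivstellensatz (Grigoriev and Podolskii, 2018; Akian et al., 2023). We prove what we need directly, using only standard facts about rational polyhedra (Schrijver, 1986).

Section 2 recalls the background. Section 3 introduces the postulates and the semantics, and Section 4 proves that they match. Section 5 gives the calculi. Section 6 examines the role of the postulates, and Section 7 weakens them.

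## 2. Background

Let $\mathcal L$ be a propositional language with finitely many atoms and the constants $\top,\bot$. Let $\Omega$ be its set of worlds. We write $[\alpha]$ for the set of models of $\alpha$, and $\chi_V$ for a formula whose set of models is $V$.

A *base* is a multiset $\Delta=\{\alpha_i\to\beta_i : i=1,\dots,n\}$ with $n\ge1$. A world *violates* the $i$-th default if it falsifies $\phi_i=\neg\alpha_i\vee\beta_i$. We assume throughout that some world $\omega^\circ$ violates no default, and that defaults which cannot be violated have been deleted. In particular, $|\Omega|\ge2$.

### 2.1. Preferential relations and additive rankings

We use $\vdash$ for non-monotonic consequence. System **P** allows equivalent formulae to be substituted, and has the following rules.

- Reflexivity: $\alpha\vdash\alpha$.
- Right Weakening: if $\alpha\vdash\beta$ and $\beta\models\gamma$, then $\alpha\vdash\gamma$.
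- And: if $\alpha\vdash\beta$ and $\alpha\vdash\gamma$, then $\alpha\vdash\beta\wedge\gamma$.
- Or: if $\alpha\vdash\gamma$ and $\beta\vdash\gamma$, then $\alpha\vee\beta\vdash\gamma$.
- Cautious Monotonicity: if $\alpha\vdash\beta$ and $\alpha\vdash\gamma$, then $\alpha\wedge\beta\vdash\gamma$.

For sets of worlds, write $V\prec W$ when $\chi_V\vee\chi_W\vdash\neg\chi_W$. Then $\alpha\vdash\beta$ iff $[\alpha\wedge\beta]\prec[\alpha\wedge\neg\beta]$. The following properties are standard (cf. Friedman and Halpern, 2001).

**(P1)** If $V\prec W$, $V\subseteq V'$ and $W'\subseteq W$, then $V'\prec W'$.

**(P2)** If $V\prec W$ and $V\prec W'$, then $V\prec W\cup W'$.

**(P3)** The statements $V\prec W$, $V\cup W\prec W$ and $V\setminus W\prec W$ are equivalent.

For (P1), shrink the antecedent to $V\cup W'$ by Cautious Monotonicity, and then add $V'\setminus W'$ by Or. For (P2), enlarge both antecedents to $V\cup W\cup W'$ by (P1), and apply And. Property (P3) is immediate.

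Given $\eta\in\mathbb N^n$, let $\kappa_\eta(\omega)$ be the sum of the $\eta_i$ over the defaults violated by $\omega$. Let $\kappa_\eta(\alpha)$ be its minimum on $[\alpha]$, with $\min\emptyset=\infty$. We say that $\eta$ *accepts* $\alpha\to\beta$ if $\alpha$ is unsatisfiable or
$$\kappa_\eta(\alpha\wedge\beta)<\kappa_\eta(\alpha\wedge\neg\beta).$$
If $\eta$ accepts every default of $\Delta$, then $\kappa_\eta$ is a *c-representation*. We call $\Delta$ *consistent* if it has one. *Skeptical c-inference* consists of the conditionals accepted by all c-representations.

### 2.2. Belief functions

A mass assignment is the distribution of a random non-empty set $X$ of worlds (Shafer, 1976). The plausibility $pl(V)$ is the probability that $X$ meets $V$. Hence $pl$ is monotone and subadditive. Conditional belief is given by
$$bel(\beta\mid\alpha)=1-\frac{pl(\alpha\wedge\neg\beta)}{pl(\alpha)}.$$
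The simple support function for $\phi$ with parameter $\varepsilon$ puts mass $1-\varepsilon$ on $[\phi]$ and mass $\varepsilon$ on the set of all worlds. Dempster's rule intersects independent random sets and conditions on a non-empty result. In all our combinations the intersection is automatically non-empty.

## 3. Defaults applied to several individuals

Let $x_1,x_2,\dots$ be individuals. The language $\mathcal L_N$ has an atom $p(x_j)$ for each atom $p$ of $\mathcal L$ and each $j\le N$. We put $\mathcal L_\infty=\bigcup_N\mathcal L_N$ and identify $\mathcal L$ with $\mathcal L_1$. The worlds of $\mathcal L_N$ are the elements of $\Omega^N$, which we call *scenarios*.

**Definition 1.** The *tally* of $w\in\Omega^N$ is the vector $t(w)\in\mathbb N^n$ whose $i$-th entry counts the individuals that violate the $i$-th default. For $\alpha\in\mathcal L_N$, let $t_N[\alpha]$ be the set of tallies of its models in $\Omega^N$. For sets of vectors, write $A\sqsubseteq B$ if for every $b\in B$ there is $a\in A$ with $a\le b$ in each coordinate.

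The set $T$ of all tallies contains $0$ and is closed under addition. A *profile* is a finite non-empty subset of $T$. By padding scenarios with $\omega^\circ$, any profile can be written as $t(V)$ with $V\subseteq\Omega^N$, for all large $N$. We extend $\kappa_\eta$ and acceptance to $\mathcal L_\infty$ by $\kappa_\eta(w)=\eta\cdot t(w)$.

**Definition 2.** The postulates for a relation $\vdash$ on $\mathcal L_\infty$ are as follows.

- **Rationality.** The rules of **P** hold, and $\top\nvdash\bot$.
- **Irrelevance.** If $\gamma$ is satisfiable and shares no individual with $\alpha$ or $\beta$, then $\alpha\vdash\beta$ iff $\alpha\wedge\gamma\vdash\beta$.
- **Dominance.** Let $\alpha,\beta,\alpha',\beta'\in\mathcal L_N$ satisfy $t_N[\alpha'\wedge\beta']\sqsubseteq t_N[\alpha\wedge\beta]$ and $t_N[\alpha\wedge\neg\beta]\sqsubseteq t_N[\alpha'\wedge\neg\beta']$. If $\alpha\vdash\beta$, then $\alpha'\vdash\beta'$.
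- **Ambiguity.** Let $\alpha,\beta\in\mathcal L_N$, and let $\alpha',\beta'$ be their copies on $x_{N+1},\dots,x_{2N}$. If $\alpha\wedge\alpha'\vdash\beta\vee\beta'$, then $\alpha\vdash\beta$.
- **Inheritance.** If $w,w'\in\Omega^N$, $t(w)\le t(w')$ and $t(w)\ne t(w')$, then $\{w\}\prec\{w'\}$.

We turn to the semantics. Given $\varepsilon\in(0,1)^n$, take the simple support function for $\phi_i(x_j)$ with parameter $\varepsilon_i$, for all $i\le n$ and $j\le N$. Let $bel_\varepsilon$ be their Dempster combination. The *doubt* in a conditional is
$$dt_\varepsilon(\beta\mid\alpha)=1-bel_\varepsilon(\beta\mid\alpha),$$
taken to be $0$ if $\alpha$ is unsatisfiable.

The combined random set is a product of independent non-empty subsets of $\Omega$, one for each individual. So plausibilities do not depend on the choice of $N$, and
$$pl_\varepsilon(\alpha\wedge\gamma)=pl_\varepsilon(\alpha)\,pl_\varepsilon(\gamma)\quad\text{if $\alpha$ and $\gamma$ share no individual.}\tag{1}$$

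**Definition 3.** A *Dempster sequence* consists of parameters $\varepsilon(k)\in(0,1)^n$ and tolerances $\delta(k)\in(0,1]$, for $k=1,2,\dots$. It *satisfies* $\alpha\to\beta$ if
$$dt_{\varepsilon(k)}(\beta\mid\alpha)/\delta(k)\longrightarrow0.$$
It *defines* the relation consisting of the conditionals that it satisfies. It is *plain* if $\delta(k)=1$ for all $k$, and *infinitesimal* if it is plain and $\varepsilon(k)\to0$.

A plain sequence satisfies $\alpha\to\beta$ when $bel(\beta\mid\alpha)$ tends to $1$. For one individual, infinitesimal sequences are the combined $\varepsilon$-belief functions of Benferhat et al., with each infinitesimal read as a sequence tending to $0$.

For a finite non-empty $A\subset\mathbb N^n$ and a real vector $\eta\ge0$, put $f_A(\eta)=\min_{a\in A}\eta\cdot a$. Writing $A+B=\{a+b:a\in A,\ b\in B\}$, we have
$$f_{A+B}=f_A+f_B,\qquad f_{A\cup B}=\min(f_A,f_B).$$
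The *gap* of the pair $(A,B)$ is $g=f_B-f_A$. Its positive part $g^+=\max(g,0)$ is the gap of $(A\cup B,B)$.

A conditional $\alpha\to\beta$ is *proper* if $\alpha\wedge\beta$ and $\alpha\wedge\neg\beta$ are both satisfiable. Its gap is that of $(t_N[\alpha\wedge\beta],t_N[\alpha\wedge\neg\beta])$, which does not depend on $N$.

**Lemma 1.** For a Dempster sequence, put $\eta_i(k)=-\log\varepsilon_i(k)$ and $\theta(k)=-\log\delta(k)$.

a) A proper conditional with gap $g$ is satisfied iff $g(\eta(k))-\theta(k)\to\infty$.

b) An improper conditional $\alpha\to\beta$ is satisfied iff $\alpha\wedge\neg\beta$ is unsatisfiable.

*Proof.* A scenario belongs to the combined random set iff every support function that it violates selects the whole space. Hence $pl_\varepsilon(\{w\})=e^{-\eta\cdot t(w)}$. For non-empty $V\subseteq\Omega^N$ this gives
$$e^{-f_{t(V)}(\eta)}\le pl_\varepsilon(V)\le|\Omega|^N e^{-f_{t(V)}(\eta)}.$$
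The doubt in a proper conditional is therefore within a factor $|\Omega|^N$ of $e^{-g^+(\eta)}$. Since $\theta(k)\ge0$, (a) follows. In (b), the doubt is $0$ if $\alpha\wedge\neg\beta$ is unsatisfiable, and $1$ otherwise. ∎

**Lemma 2.** The relation defined by a Dempster sequence satisfies Rationality, Irrelevance and Dominance. It satisfies Ambiguity if the sequence is plain, and Inheritance if it is infinitesimal.

*Proof.* Reflexivity, Right Weakening and $\top\nvdash\bot$ are clear. Subadditivity and monotonicity of $pl$ give
$$dt(\beta\wedge\gamma\mid\alpha)\le dt(\beta\mid\alpha)+dt(\gamma\mid\alpha),$$
$$dt(\gamma\mid\alpha\vee\beta)\le dt(\gamma\mid\alpha)+dt(\gamma\mid\beta),$$
$$(1-dt(\beta\mid\alpha))\,dt(\gamma\mid\alpha\wedge\beta)\le dt(\gamma\mid\alpha).$$
These yield And, Or and Cautious Monotonicity. Irrelevance follows from (1).

For Dominance, we may assume that $\alpha'\wedge\neg\beta'$ is satisfiable. The hypotheses and Lemma 1(b) then make both conditionals proper, and the gap of the second is at least that of the first.

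For Ambiguity, (1) gives $dt(\beta\vee\beta'\mid\alpha\wedge\alpha')=dt(\beta\mid\alpha)^2$. For Inheritance, the gap $\eta(k)\cdot(t(w')-t(w))$ tends to infinity when every $\eta_i(k)$ does. ∎

## 4. From the postulates to Dempster's rule

We now prove the converse of Lemma 2. We first transfer $\prec$ to profiles, and then show that it depends only on gaps.

For use in Section 5, the lemmas allow a more general order on tallies. Let $K\subseteq\mathbb R^n_{\ge0}$ be a closed rational polyhedral cone. Write $a\le_Kb$ if $\eta\cdot a\le\eta\cdot b$ for all $\eta\in K$. Define $\sqsubseteq_K$ and *$K$-Dominance* by using $\le_K$ in place of $\le$. When $K=\mathbb R^n_{\ge0}$, these are the original notions.

**Lemma 3.** Let $\vdash$ satisfy Rationality, Irrelevance and $K$-Dominance. An improper conditional $\alpha\to\beta$ belongs to $\vdash$ iff $\alpha\wedge\neg\beta$ is unsatisfiable. Moreover, there is an irreflexive relation $\prec$ on profiles such that $V\prec W$ iff $t(V)\prec t(W)$, for all non-empty $V,W\subseteq\Omega^N$. It has the following properties.

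**(R1)** If $A\prec B$, $A'\sqsubseteq_KA$ and $B\sqsubseteq_KB'$, then $A'\prec B'$.

**(R2)** If $A\prec B$ and $A\prec B'$, then $A\prec B\cup B'$.

**(R3)** If $A\cup B\prec B$, then $A\prec B$.

**(R4)** $A\prec B$ iff $A+C\prec B+C$.

If Ambiguity holds, we also have:

**(R5)** If $B\subseteq D$ and $D+D\prec B+B$, then $D\prec B$.

*Proof.* If $\alpha$ is satisfiable and $\alpha\vdash\bot$, Irrelevance gives $\top\vdash\bot$, which is excluded. Together with **P**, this proves the claim about improper conditionals. It also shows that $V\prec V$ fails for non-empty $V$.

Irrelevance further gives, for non-empty $Z\subseteq\Omega^M$,
$$V\prec W\iff V\times Z\prec W\times Z.\tag{2}$$

Let $V,W,V',W'\subseteq\Omega^N$ be non-empty, with $V\prec W$, $t(V')\sqsubseteq_Kt(V)$ and $t(W)\sqsubseteq_Kt(W')$. We claim that $V'\prec W'$. Dominance does not apply at once, because $V'$ and $W'$ may overlap.

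Choose distinct $\omega,\omega'\in\Omega$, and put $u=(\omega,\omega')$ and $u'=(\omega',\omega)$. These are distinct scenarios with the same tally. By (P3) and (2),
$$(V\setminus W)\times\{u\}\prec W\times\{u\}.$$
Two applications of $K$-Dominance, each to a pair of disjoint sets, give
$$V'\times\{u\}\prec W'\times\{u'\},\qquad V'\times\{u'\}\prec W'\times\{u\}.$$
By (P1) and (P2), $V'\times\{u,u'\}\prec W'\times\{u,u'\}$. Now (2) proves the claim.

Thus, for fixed $N$, the truth of $V\prec W$ depends only on $t(V)$ and $t(W)$. Taking $Z=\{\omega^\circ\}$ in (2) removes the dependence on $N$. This defines $\prec$ on profiles and proves (R1).

Properties (R2) and (R3) follow from (P2) and (P3). Property (R4) follows from (2), since $t(V\times Z)=t(V)+t(Z)$. For (R5), choose $W\subseteq V$ with $t(W)=B$ and $t(V)=D$, and apply Ambiguity to $\alpha=\chi_V$ and $\beta=\neg\chi_W$. ∎

The next lemma turns a numerical inequality into an instance of Dominance, by adding a suitable context.

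**Lemma 4.** Let $R,S\subset\mathbb N^n$ be finite and non-empty, with $f_R\le f_S$ on $K$. Then there is a finite non-empty set $C$ such that
$$R+C\sqsubseteq_KS+C.$$
For some fixed $l\ge0$, every element of $C$ is a sum of $l$ elements of $R\cup S$. In particular, $C$ is a profile if $R$ and $S$ are.

*Proof.* Let $K^*=\{v:\eta\cdot v\ge0\text{ for all }\eta\in K\}$, and fix $s\in S$. Then $s\in\operatorname{conv}(R)+K^*$. Otherwise a separating functional $\eta$ would lie in $K^{**}=K$ and satisfy $\eta\cdot s<f_R(\eta)$.

All the data are rational, so the convex coefficients can be taken rational. Hence there are $q\ge1$ and $r_1,\dots,r_q\in R$ with
$$r_1+\dots+r_q\le_Kqs.$$
Let $C_s=\{c_1,\dots,c_q\}$, where
$$c_j=r_1+\dots+r_{j-1}+(q-j)s.$$
For $j\ge2$ we have $s+c_j=r_{j-1}+c_{j-1}$. Also $r_q+c_q\le_Kqs=s+c_1$. Therefore $R+C_s\sqsubseteq_K\{s\}+C_s$.

Adding the same set to both sides preserves $\sqsubseteq_K$. So $C=\sum_{s\in S}C_s$ has the required properties. ∎

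Finitely many pairs $(A_1,B_1),\dots,(A_m,B_m)$, with gaps $g_1,\dots,g_m$, can be merged into one. Put
$$S=\sum_jA_j,\qquad U=\bigcup_i\Big(B_i+\sum_{j\ne i}A_j\Big).\tag{3}$$
Then $f_U-f_S=\min_ig_i$.

**Lemma 5.** Under the hypotheses of Lemma 3, suppose that $A_i\prec B_i$ for $i=1,\dots,m$, where $m\ge1$, with gaps $g_i$. Let $(A,B)$ be a pair of profiles with gap $g$.

a) If $g^+\ge\min_ig_i$ on $K$, then $A\prec B$.

b) If Ambiguity holds, it suffices that $2^jg^+\ge\min_ig_i$ on $K$ for some integer $j\ge0$.

*Proof.* a) Take $S$ and $U$ from (3). By (R4) and (R2), $S\prec U$. Put $D=A\cup B$. The hypothesis says that $f_U-f_S\le f_B-f_D$, that is, $f_{U+D}\le f_{B+S}$ on $K$. Lemma 4 gives a profile $C$ with
$$U+D+C\sqsubseteq_KB+S+C.$$
By (R4), $S+D+C\prec U+D+C$. By (R1),
$$D+(S+C)\prec B+(S+C).$$
Cancelling $S+C$ by (R4) gives $D\prec B$, and (R3) gives $A\prec B$.

b) Let $D'$ and $B'$ be the sums of $2^j$ copies of $D$ and of $B$. The gap of $(D',B')$ is $2^jg^+$, so $D'\prec B'$ by (a). Apply (R5) $j$ times, and then (R3). ∎

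**Theorem 1.** A relation on $\mathcal L_\infty$ satisfies Rationality, Irrelevance and Dominance iff it is defined by a Dempster sequence.

*Proof.* One direction is Lemma 2. For the other, take $K=\mathbb R^n_{\ge0}$. By Lemmas 1 and 3, it suffices to find strictly positive vectors $\eta(k)$ and numbers $\theta(k)\ge0$ such that, for every pair of profiles with gap $g$,
$$A\prec B\iff g(\eta(k))-\theta(k)\to\infty.\tag{4}$$
If $\prec$ is empty, any constant plain sequence will do.

Otherwise, list the gaps of the pairs in $\prec$ as $g_1,g_2,\dots$, and put $G_k=\min_{i\le k}g_i$. List the gaps of the pairs not in $\prec$ as $h_1,h_2,\dots$, repeating each infinitely often. Both lists exist because there are countably many profiles and $\prec$ is irreflexive.

By Lemma 5(a), for each $k$ there is $\eta\ge0$ with $h_k^+(\eta)<G_k(\eta)$. By continuity, we may take $\eta$ strictly positive. Gaps are positively homogeneous, so some multiple $\eta(k)$ of $\eta$ satisfies
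$$G_k(\eta(k))-h_k^+(\eta(k))\ge k.$$
Put $\theta(k)=h_k^+(\eta(k))$. Then $g_i(\eta(k))-\theta(k)\ge k$ whenever $k\ge i$, while $h_k(\eta(k))-\theta(k)\le0$ for every $k$. This proves (4). ∎

**Theorem 2.** Let $\vdash$ be a relation on $\mathcal L_\infty$.

a) It satisfies Rationality, Irrelevance, Dominance and Ambiguity iff it is defined by a plain Dempster sequence.

b) It satisfies all five postulates iff it is defined by an infinitesimal Dempster sequence.

*Proof.* Lemma 2 again gives one direction of each statement.

a) Proceed as in Theorem 1. Lemma 5(b) now gives a strictly positive $\eta$ with $2^kh_k^+(\eta)<G_k(\eta)$. Let $\eta(k)$ be its multiple with $G_k(\eta(k))=2^k$. Then $h_k(\eta(k))<1$, so (4) holds with $\theta(k)=0$.

b) Take the sequence from (a). We alter it so that all coordinates tend to infinity and no gap changes.

Let $H$ be the real span of $T$. The non-zero rational cone $H\cap\mathbb R^n_{\ge0}$ has finitely many non-zero rational generators $v_1,\dots,v_r$. After scaling, each is a difference $b-a$ of tallies, with $a\le b$ and $a\ne b$. Inheritance gives $\{a\}\prec\{b\}$. Hence
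$$\rho(k)=\min_l\eta(k)\cdot v_l$$
is positive and tends to infinity.

Let $c$ be the largest coordinate sum of a $v_l$, and let $\mathbf 1=(1,\dots,1)$. The vector $\eta(k)-(\rho(k)/c)\mathbf 1$ has a non-negative product with each $v_l$. So it lies in the dual cone of $H\cap\mathbb R^n_{\ge0}$, which is $H^\perp+\mathbb R^n_{\ge0}$. Thus there is $\zeta(k)\in H^\perp$ with
$$\eta(k)-\zeta(k)\ge(\rho(k)/c)\mathbf 1.$$
The vectors $\eta(k)-\zeta(k)$ agree with $\eta(k)$ on all tallies, and they give an infinitesimal sequence. ∎

The sequence satisfies the defaults of $\Delta$ exactly when the relation contains them. So the relations that contain $\Delta$ and obey the five postulates are precisely those defined by infinitesimal Dempster models of $\Delta$.

## 5. A complete calculus and three special cases

Apart from $\top\nvdash\bot$, each postulate is an axiom or a rule of inference. We show that these rules derive everything that holds in all Dempster models. As in LCD, we allow constraints on the parameters.

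Write $\varepsilon^a=\prod_i\varepsilon_i^{a_i}$ for $a\in\mathbb N^n$. A *constraint system* $\mathcal C$ is a finite set of conditions of two kinds:

- $\varepsilon^a>_\infty\varepsilon^b$, meaning that $\varepsilon^b/\varepsilon^a$ tends to $0$;
- $\varepsilon^a\approx\varepsilon^b$, meaning that this ratio stays between two positive constants.

Let $\Gamma$ be the set of $\eta\ge0$ with $\eta\cdot a<\eta\cdot b$ for each condition of the first kind, and $\eta\cdot a=\eta\cdot b$ for each of the second. Let $K$ be the cone obtained by weakening $<$ to $\le$. If $\Gamma$ is non-empty, then $K$ is its closure. A vector $\eta\in\mathbb N^n\cap\Gamma$ is *admissible* if it accepts every default of $\Delta$.

**Definition 4.** The calculus $\mathbf D(\mathcal C)$ has the rules of **P**, both directions of Irrelevance, $K$-Dominance and Ambiguity. Its axioms are the defaults of $\Delta$ on $x_1$, together with $\{w\}\prec\{w'\}$ for all $w,w'\in\Omega^N$ such that $\eta\cdot t(w)<\eta\cdot t(w')$ throughout $\Gamma$.

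**Theorem 3.** Suppose that an admissible vector exists. For $\alpha,\beta\in\mathcal L_\infty$, the following are equivalent.

i) $\alpha\vdash\beta$ is derivable in $\mathbf D(\mathcal C)$.

ii) Every plain Dempster sequence that satisfies $\mathcal C$ and $\Delta$ satisfies $\alpha\to\beta$.

iii) Every admissible vector accepts $\alpha\to\beta$.

*Proof.* (i) ⇒ (ii). Take such a sequence. Each linear form that defines $K$ is bounded below along $\eta(k)$, and the forms coming from conditions of the first kind tend to infinity.

If $a\le_Kb$, Farkas' lemma writes $b-a$ as a non-negative combination of the defining forms. So $\eta(k)\cdot(b-a)$ is bounded below. An application of $K$-Dominance therefore lowers a gap by at most a constant, and is sound.

If $\eta\cdot a<\eta\cdot b$ throughout the non-empty set $\Gamma$, Motzkin's transposition theorem gives such a combination with a positive coefficient on some form of the first kind. So $\eta(k)\cdot(b-a)\to\infty$, and the axioms are sound. Lemma 2 covers the other rules.

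(ii) ⇒ (iii). For admissible $\eta$, consider the plain sequence with $\eta(k)=k\eta+\mathbf 1$. It satisfies $\mathcal C$. Every gap has $g(\eta(k))=kg(\eta)+O(1)$, so the sequence satisfies exactly the conditionals accepted by $\eta$.

(iii) ⇒ (i). By the previous implications, $\top\vdash\bot$ is not derivable. So Lemmas 3 and 5 apply to derivability. We may assume that $\alpha\to\beta$ is proper, with gap $g$.

Restrict the members of $\Gamma$, as linear functionals, to the span $H$ of $T$. By Fourier–Motzkin elimination, the set of restrictions is described by finitely many homogeneous rational inequalities. Let the strict ones be $\eta\cdot v>0$ for $v\in E\subset H$. The weak ones hold on $\Gamma$, and hence on $K$. After scaling, each $v\in E$ is a difference $b-a$ of tallies, and an axiom gives $\{a\}\prec\{b\}$.

Let $g_0$ be the minimum of the forms $\eta\cdot v$, for $v\in E$, and of the gaps of the defaults. The defaults are proper because an admissible vector exists. Thus $g_0$ is a minimum of finitely many gaps of derivable pairs.

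Suppose that $\eta\in K$ is rational and $g_0(\eta)>0$. Then $\eta$ agrees on $H$ with a member of $\Gamma$, which can be chosen rational. An integer multiple of this member is admissible. Hence $g(\eta)>0$ by (iii).

Cut $K$ into finitely many rational polyhedral cones on each of which $g_0$ and $g^+$ are linear, and choose finitely many rational generators for each. At every generator, either $g_0\le0$ or $g^+>0$. So for some $j$ we have $2^jg^+\ge g_0$ at all generators, and by linearity on all of $K$. Lemma 5(b) gives (i). ∎

Three choices of $\mathcal C$ are of particular interest.

For the first, let $\mathcal C$ be empty. Then $K$-Dominance is Dominance, and there are no axioms beyond $\Delta$, since $0\in\Gamma$. The admissible vectors are the c-representations.

**Corollary 1.** Let $\Delta$ be consistent and $\alpha,\beta\in\mathcal L$. Then $\alpha\to\beta$ follows by skeptical c-inference iff it is derivable in $\mathcal L_\infty$ from $\Delta$ by **P**, Irrelevance, Dominance and Ambiguity.

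For the second, let $\mathcal C$ consist of the conditions $1>_\infty\varepsilon_i$. The extra axioms are then the instances of Inheritance. For consistent $\Delta$, admissible vectors exist, since a c-representation can be scaled and made strictly positive. So the least relation that contains $\Delta$ and obeys the five postulates is entailment over all infinitesimal Dempster models of $\Delta$. In these two cases, duplicating a default changes no rule or axiom, so the consequences are insensitive to redundancy.

For the third, recall that the algorithm of Benferhat et al. sorts products of parameters into classes. Products in one class have the same order, and those in an earlier class are infinitely larger. Let $\mathcal C$ consist of these conditions and of $1>_\infty\varepsilon_i$. For $\alpha,\beta\in\mathcal L$, statement (ii) is then LCD-consequence, with infinitesimals read as sequences.

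**Corollary 2.** If the constraints $\mathcal C$ selected by LCD have an admissible vector, then $\mathbf D(\mathcal C)$ is sound and complete for LCD-consequence.

Here the constraints enter as side conditions. The corollary does not justify the way in which LCD selects them.

## 6. Analysis of the postulates

Auxiliary individuals are useful even when the question concerns only one.

**Example 1.** Let $\Delta=\{b\to f,\ p\to\neg f,\ p\to b,\ b\to l\}$, where the letters stand for bird, flies, penguin and legs. Let $e_1,\dots,e_4$ be the unit vectors. The fourth default and (R1) give $\{0\}\prec\{e_4\}$.

Now introduce a second individual, a bird with legs that does not fly. Irrelevance gives $\{e_1\}\prec\{e_1+e_4\}$. These are also the tallies of a single non-flying penguin bird, with and without legs. Hence $p\wedge b\wedge\neg f\vdash l$. Since $p\vdash b\wedge\neg f$, system **P** yields $p\vdash l$. ∎

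Neither Irrelevance nor Dominance can be omitted from Theorem 1.

**Example 2.** Let $\Delta=\{\top\to a,\ \top\to b\}$. First give a scenario rank $0$ if it violates nothing and rank $1$ otherwise, as system Z does (Pearl, 1990). The resulting relation contains $\Delta$ and satisfies Rationality, Dominance and Ambiguity. Irrelevance fails, because $\top\vdash a(x_1)$ but $\neg a(x_2)\nvdash a(x_1)$.

Next rank a scenario by the number of individuals that violate some default. This relation contains $\Delta$ and satisfies Rationality, Irrelevance and Ambiguity. It prefers $(\neg a\wedge\neg b,\ a\wedge b)$ to $(\neg a\wedge b,\ a\wedge\neg b)$, although their tallies are equal. So Dominance fails. ∎

Ambiguity has a quantitative meaning. In Adams' (1975) semantics, the doubt in a consequence of **P** is bounded linearly by the doubts in the premises. For Dempster combinations, such a bound holds exactly when Ambiguity is not needed.

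**Proposition 1.** Let $\Delta$ be consistent. Then $\alpha\vdash\beta$ is derivable from $\Delta$ by **P**, Irrelevance and Dominance iff there is a constant $c$ such that, for all $\varepsilon\in(0,1)^n$,
$$dt_\varepsilon(\beta\mid\alpha)\le c\max_i dt_\varepsilon(\beta_i\mid\alpha_i).$$

*Proof.* The derivable conditionals form a non-trivial relation by Corollary 1. By Theorem 1, it is defined by a sequence satisfying $\Delta$. If the bound holds, this sequence satisfies $\alpha\to\beta$.

If no bound holds, choose $\varepsilon(k)$ violating it with $c=k$, and put $\delta(k)=dt_{\varepsilon(k)}(\beta\mid\alpha)$. This sequence satisfies $\Delta$ but not $\alpha\to\beta$. By Lemma 2, the conditional is not derivable. ∎

**Example 3.** Let
$$\Delta=\{\top\to\neg(p_2\vee p_3),\ \top\to\neg(p_1\vee p_3),\ \top\to\neg(p_1\vee p_2)\}.$$
Worlds with one true atom have tallies $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. Worlds with more have tally $(1,1,1)$. Let $D$ consist of these four vectors, and let $B=\{(1,1,1)\}$.

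The first default gives $\{0\}\prec\{(1,1,0)\}$. Adding $(1,1,2)\in D+D$ gives $\{(1,1,2)\}\prec\{(2,2,2)\}$, and hence $D+D\prec B+B$. By Ambiguity, $D\prec B$, that is,
$$p_1\vee p_2\vee p_3\vdash\neg(p_1\wedge p_2).$$
When all parameters equal $1/k$, the doubt in each default has order $k^{-2}$, while the doubt in this conclusion has order $k^{-1}$. By Proposition 1, Ambiguity cannot be omitted from Corollary 1. ∎

Finally, consider the example that led Benferhat et al. to question the independence of sources.

**Example 4.** Let $\Delta=\{q\to p,\ e\to p,\ r\to\neg p\}$: Quakers and ecologists are pacifists, and Republicans are not. LCD concludes that someone who is all three is a pacifist.

The vectors $(1,1,1)$ and $(1,1,3)$ both accept $\Delta$, and they reach opposite verdicts. So the least relation containing $\Delta$ and obeying the five postulates is silent. Independence alone does not produce the disputed conclusion. It appears when LCD adds the constraint $\varepsilon_1\approx\varepsilon_2\approx\varepsilon_3$. ∎

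## 7. Two weaker sets of postulates

Dominance is the strongest of our assumptions, since it transfers conclusions between different formulae. If we weaken it, we can still prove that all conclusions hold in some Dempster combination, although the combination may support further ones.

For the first case, we replace Dominance by a prohibition.

- **Weak Dominance.** If $\alpha,\beta\in\mathcal L_N$, the formula $\alpha\wedge\neg\beta$ is satisfiable, and $t_N[\alpha\wedge\neg\beta]\sqsubseteq t_N[\alpha\wedge\beta]$, then $\alpha\nvdash\beta$.

In words, we must not conclude $\beta$ when every case for it is matched by a case against it that violates no default more often. We also keep only *forward* Irrelevance, from $\alpha\vdash\beta$ to $\alpha\wedge\gamma\vdash\beta$.

**Theorem 4.** A set of conditionals of $\mathcal L_\infty$ is satisfied by some infinitesimal Dempster sequence iff its closure under **P** and forward Irrelevance obeys Weak Dominance.

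*Proof.* A sequence that satisfies the set satisfies its closure, by Lemma 2. By Lemma 1, it satisfies no conditional prohibited by Weak Dominance.

Conversely, let the closure obey Weak Dominance. Its improper members then have $\alpha\wedge\neg\beta$ unsatisfiable, so they hold in every sequence. Take finitely many proper members, written as $V_i\prec W_i$ with $V_i,W_i$ disjoint subsets of a common $\Omega^N$. Let $(A_i,B_i)$ be their profiles and $g_i$ their gaps. We claim that some $\eta\ge0$ makes every $g_i$ positive.

If not, the sets in (3) satisfy $f_U\le f_S$ on $\mathbb R^n_{\ge0}$. Lemma 4 gives a profile $C$ with $U+C\sqsubseteq S+C$. Choose sets $Z_i$ in a common $\Omega^M$ with $t(Z_i)=\sum_{j\ne i}A_j+C$, and put
$$V=\bigcup_iV_i\times Z_i,\qquad W=\bigcup_iW_i\times Z_i.$$
Forward Irrelevance, (P1) and (P2) give $V\prec W$. But
$$t(W)=U+C\sqsubseteq S+C=t(V)\sqsubseteq t(V\setminus W),$$
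which contradicts Weak Dominance. This proves the claim.

Now list the proper members of the closure. By the claim, continuity and scaling, we can choose $\eta(k)$ so that all its coordinates, and the first $k$ gaps, are at least $k$. This gives the required sequence. ∎

For the second case, we make no assumption about tallies and return to ordinary propositional bases, over a countably infinite supply of atoms. Benferhat et al. suggested that a source might provide a whole base. We show that familiar postulates suffice for Dempster's rule between such sources, when their vocabularies are disjoint.

An *inference operator* assigns a relation $\vdash_\Delta$ to each member $\Delta$ of a class of finite bases. The class is closed under renaming of atoms and under unions of bases with disjoint vocabularies. Consider these conditions.

**(O1)** Each $\vdash_\Delta$ obeys **P**, and $\alpha\vdash_\Delta\bot$ only if $\alpha$ is unsatisfiable.

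**(O2)** For every permutation $\pi$ of the atoms, $\alpha\vdash_\Delta\beta$ implies $\pi\alpha\vdash_{\pi\Delta}\pi\beta$.

**(O3)** Let $\gamma$ be satisfiable, and let $\gamma$ and $\Delta'$ share no atom with $\Delta$, $\alpha$ or $\beta$. Then $\alpha\vdash_\Delta\beta$ implies $\alpha\wedge\gamma\vdash_{\Delta\cup\Delta'}\beta$.

Condition (O3) is one direction of syntax splitting (Kern-Isberner et al., 2020).

**Theorem 5.** Let an operator satisfy (O1)–(O3). Let $\Delta_1,\dots,\Delta_r$ be bases in its class over pairwise disjoint finite vocabularies, with sets of worlds $\Omega_1,\dots,\Omega_r$, and let $\Delta$ be their union. Then there are consonant belief functions on the $\Omega_h$, depending on one parameter $\varepsilon$, whose Dempster combination has
$$\lim_{\varepsilon\to0}bel(\beta\mid\alpha)=1$$
whenever $\alpha\vdash_\Delta\beta$, with $\alpha$ satisfiable and $\alpha,\beta$ over the union of the vocabularies.

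*Proof.* We use vectors with one coordinate for each pair $(h,\omega)$ with $\omega\in\Omega_h$. For $w\in\prod_h\Omega_h$, let $\tau(w)$ have entry $1$ at each $(h,w_h)$ and $0$ elsewhere.

Let $(V_i,W_i)$, for $i=1,\dots,m$, be all the pairs of disjoint non-empty sets of such worlds with $V_i\prec W_i$ under $\vdash_\Delta$. Put $A_i=\tau(V_i)$ and $B_i=\tau(W_i)$. We claim that some $\eta\ge0$ makes all their gaps positive. This is trivial if $m=0$.

If the claim fails, (3) and Lemma 4 give $C$ with $U+C\sqsubseteq S+C$. All elements of these two sets are sums of the same number $M$ of vectors $\tau(w)$. They therefore have equal coordinate sums, and so
$$S+C\subseteq U+C.$$

Let $\Delta^*$ be the union of $M$ copies of each $\Delta_h$, all on disjoint vocabularies. The *count* of a world of $\Delta^*$ records, for each $(h,\omega)$, how many copies of $\Delta_h$ are in state $\omega$. Let $Y$ be the set of worlds whose count lies in $U+C$. It is non-empty.

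Take $y\in Y$. Its count is $\tau(w)+z$ for some $i$, some $w\in W_i$ and some $z\in\sum_{j\ne i}A_j+C$. Since $z\ge0$, we can select, for each $h$, a copy of $\Delta_h$ that is in state $w_h$ in $y$. The selected copies form a renaming of $\Delta$. Let $y'$ be the state of the remaining copies. By (P1), (O2) and (O3),
$$V_i\times\{y'\}\prec\{y\}\quad\text{under }\vdash_{\Delta^*}.$$
The worlds on the left have counts in $A_i+\{z\}\subseteq S+C\subseteq U+C$, so they belong to $Y$. Thus $Y\prec\{y\}$ for every $y\in Y$. By (P2), $Y\prec Y$, contradicting (O1). This proves the claim.

By continuity and scaling, $\eta$ can be taken integral. Put
$$\kappa_h(\omega)=\eta_{(h,\omega)}-\min_{\omega'}\eta_{(h,\omega')},$$
and take the consonant belief function on $\Omega_h$ with $pl_h(\{\omega\})=\varepsilon^{\kappa_h(\omega)}$. Their combination has $pl(\{w\})=\varepsilon^{\sum_h\kappa_h(w_h)}$. The estimate in Lemma 1 gives the conclusion for proper conditionals, and (O1) covers the improper ones. ∎

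Independence within one fixed vocabulary would not suffice here. Kraft et al. (1959) constructed an ordering on five binary components that is independent of common components but agrees with no additive ranking. Theorem 5 shows that no operator satisfying (O1)–(O3), ranked or not, can produce this ordering from five bases on separate atoms.

## 8. Conclusions

For defaults applied to arbitrarily many individuals, Rationality, Irrelevance and Dominance characterize reasoning by Dempster's rule. Ambiguity removes the error tolerance, and Inheritance then makes every source almost certain. The same rules axiomatize skeptical c-inference and, given its constraints, LCD.

These results bear on the proposal to abandon independence of sources. A different rule of combination either defines a relation that a Dempster sequence already defines, or violates one of the first three postulates. Within the postulates, the remaining freedom lies in the choice of parameters and tolerances.

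Two questions remain. Our derivations use auxiliary individuals, and we have not determined how many are needed. We also have no postulate that singles out the particular constraints chosen by LCD.
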